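# When Is a Quantal Crowd Wise? A Critical Total Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the votes of a large crowd of quantal response experts reveal a binary state under every signal structure, if only the prior and the experts' rationality levels are known. With a uniform prior and one level $\lambda$, they do exactly when $\lambda\le2\tanh\lambda$. Above this threshold the minimax regret tends to its worst possible value, at a logarithmic rate that we determine. Groups that fail separately can nevertheless succeed together, provided some votes are counted negatively. For highly rational groups, success is decided by the sum of the distinct temperatures $1/\lambda_j$, with a sharp transition at a constant $\tau^*\in[9/25,\,5/12]$. The same constant sets the price of rationality: if all levels are at least $\Lambda$, the required crowd size scales as $e^{(2\pi\tau^*+o(1))\Lambda}$.

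## 1 Introduction

A bridge is cracked with probability one half, and you poll a large team of inspectors. If there is a crack, each inspector independently spots it with probability 5%. Anyone who sees nothing leans slightly toward "sound". As in Huang, Xia and Kong (2026), henceforth HXK, an inspector whose expected payoff from saying "cracked" is $v$ says so with probability $1/(1+e^{-2\lambda v})$.

Suppose the bridge is cracked. The vote depends on the rationality level $\lambda$:

| $\lambda$ | 1 | 2.5 | 5 |
|---|---|---|---|
| Share voting "cracked" | 50.69% | 49.43% | 46.44% |

Only the noisiest team is right. Moving the quota cannot rescue the other two, because under a different signal structure a sound bridge would produce the same share.

Now take five times the vote margin of the second team and *subtract* the margin of the third. The result is positive, which is the right answer. In fact this rule is right under every informative signal structure with the same prior.

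Call a collection of rationality levels *wise* if some rule has this guarantee. Which collections are wise, and how many votes do they need?

### 1.1 Summary of Results

- **One Level.** For every prior we find the exact rationality threshold for wisdom. A monotone aggregator can succeed only if some group lies at or below it.
- **Regret Dichotomy.** Under the uniform prior, majority voting is minimax optimal at every group size if and only if $\lambda\le1.915\ldots$. For larger $\lambda$, the minimax regret is $1-\Theta(1/\ln n)$, with an explicit constant.
- **Critical Total Temperature.** Our main result is that highly rational levels are wise when $\sum_j1/\lambda_j$ is above a constant $\tau^*$, and are not when it is below. Asymptotically, nothing else about the levels matters.
- **Crowd Size.** When all levels are at least $\Lambda$, the optimal number of votes grows exponentially in $\Lambda$, with exact rate $2\pi\tau^*$.

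### 1.2 Related Work

**Robust Aggregation under Quantal Response.** The closest work is HXK, which combines the logit model of McKelvey and Palfrey (1995) with the regret framework of Arieli et al. (2018). They exhibit a signal structure on which noise helps. They also prove that majority voting is minimax optimal for $\lambda\le g(n)$ against an adversary who chooses the prior too, and their computed $g(n)$ falls with $n$. They leave heterogeneous rationality open. We fix the prior and ask for success on all signal structures at once. Their mirror-pair argument is reused in Appendix A.3.

**Identifying the State.** Sincere voting can fail in large juries (Austen-Smith and Banks, 1996). Randomized strategies tailored to the signal structure repair this (Chierichetti and Kleinberg, 2011; Han et al., 2023), and Barelli et al. (2022) characterize feasibility by a separating hyperplane. Our experts cannot tailor their responses. If the prior is unknown, even the full distribution of posteriors does not identify the state (Prelec et al., 2017; Arieli et al., 2020), which motivates eliciting higher-order beliefs (Chen et al., 2021). If the prior is known, it is standard that comparing it with the mean posterior suffices. We determine when votes can substitute for that mean.

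**Approximation Theory.** The sum $\sum1/\lambda_j$ is familiar from the Müntz–Szász theorem, and we adapt its proof by duality and Blaschke products (see Borwein and Erdélyi, 1995). Our localization lemma is in the spirit of Mhaskar and Saff (1985). De Ryck et al. (2021) approximate polynomials by tanh units with small slopes, whereas our slopes must be large.

## 2 Model Setup

The state $\omega\in\{0,1\}$ has a known prior $\mu=\Pr[\omega=1]\in(0,1)$. Put $b=2\mu-1$. Experts receive conditionally i.i.d. signals, and an expert with signal $S$ has belief $V=2\Pr[\omega=1\mid S]-1$.

We identify a *signal structure* $\theta$ with the law of $V$, which can be any law on $[-1,1]$ with mean $b$. It is *informative* if $V$ is not constant. Its *mirror* is the law of $-V$.

An expert of level $\lambda\in(0,\infty)$ casts a vote $Y\in\{\pm1\}$, where $+1$ stands for state 1. Quantal response means $\mathbb E[Y\mid V]=\tanh\lambda V$. By Bayes' rule, the expected votes in states 1 and 0 are
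$$m^\pm_\lambda(\theta)=\frac{\mathbb E[(1\pm V)\tanh\lambda V]}{1\pm b}.$$

A *profile* is a finite set of distinct levels $\lambda_1<\dots<\lambda_k$. Its *total temperature* is $T=\sum_j1/\lambda_j$. We write $m^\pm(\theta)\in\mathbb R^k$ for its vectors of expected votes.

### 2.1 Decision Aggregation

An aggregator $f$ sees the votes and their levels, but not $\theta$. It outputs a probability of guessing state 1.

**Wisdom.** Take $n$ experts at each level. A sequence of aggregators is *consistent* if its error probability tends to zero as $n\to\infty$ for every informative $\theta$. A profile is *wise* if it has a consistent sequence.

**Regret.** Let $\mu=1/2$, and take $n$ experts of one level $\lambda$. A correct guess pays $1$ and a wrong one pays $-1$. With $U$ denoting expected utility, the minimax regret is
$$R_n(\lambda)=\inf_f\sup_\theta\Big[\max_{f'}U(f',\theta)-U(f,\theta)\Big].$$

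**Cost.** Let $\mu=1/2$. A *design* draws each expert's level independently from a profile, with probabilities $\nu_j>0$. A number $N\ge1$ *suffices* for the design if, for every $\iota\in(0,1]$, some aggregator of $\lceil N/\iota^2\rceil$ votes errs with probability at most $1/3$ in each state whenever $\mathbb EV^2\ge\iota$. Let $N^*(\Lambda)$ be the infimum of such $N$ over designs whose levels are all at least $\Lambda$.

## 3 Theoretical Results

For a function $G$ on $[0,\infty)$, define
$$\mathcal AG(v)=G(0)+2\sum_{m\ge1}(-1)^mG(mv),\qquad v>0.$$
This transform sends $e^{-2\lambda t}$ to $\tanh\lambda v$. Let $\tau^*$ be the infimum of all $\tau$ for which some smooth $G$, vanishing on $[\tau,\infty)$, satisfies
$$|\mathcal AG(v)-v|\le v\,\mathcal AG(v)\qquad\text{for }0<v\le1.\tag{1}$$

**Theorem 3.1 (Main Theorem).**

1. **One Level.** A single level $\lambda$ is wise if and only if $\lambda\le\lambda^*(\mu)$, the unique positive root of
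$$\int_{2|b|-1}^1\frac{\cosh\lambda x}{\cosh\lambda}\,dx=1-b^2.$$
For $\mu=1/2$ this equation is $\lambda=2\tanh\lambda$. A profile has a consistent sequence of aggregators that are nondecreasing in every vote if and only if $\lambda_1\le\lambda^*(\mu)$.

2. **Regret Dichotomy.** Let $\mu=1/2$. If $\lambda\le\lambda^*$, majority voting is minimax optimal for every $n$, and $R_n(\lambda)\le1/2$. If $\lambda>\lambda^*$, majority voting is suboptimal for all large $n$, and
$$R_n(\lambda)=1-\frac{1+o(1)}{\ln n}\,\ln\frac{\lambda}{\lambda-2\tanh\lambda}.$$

3. **Critical Total Temperature.** We have $9/25\le\tau^*\le5/12$. Let $\mu=1/2$ and $\varepsilon>0$. There is $\Lambda_0$ such that every profile with $\lambda_1\ge\Lambda_0$ is
   - wise if $T\ge\tau^*+\varepsilon$;
   - not wise if $T\le\tau^*-\varepsilon$.

   For any other fixed prior, the first statement holds with an absolute constant in place of $\tau^*$, and the second holds with $1/3$.

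4. **Crowd Size.** As $\Lambda\to\infty$, $\;N^*(\Lambda)=\exp\big((2\pi\tau^*+o(1))\Lambda\big)$.

In particular, under the uniform prior, the smallest wise profile with all levels at least $\Lambda$ has $(\tau^*+o(1))\Lambda$ levels. For large $\Lambda$, the ladder $\Lambda,2\Lambda,4\Lambda,\dots$ is never wise, however long it is.

**Proof Sketch of Theorem 3.1.** Complete proofs are in Appendix A.

1. **Reduction to a Corridor.** By convex separation, wisdom requires a linear combination of the response curves to stay in a narrow corridor around a straight line. Staying strictly inside is sufficient. For one level, counting zeros decides the matter.
2. **Telescoping.** Above the threshold there is a chain of $\Theta(\ln n)$ signal structures in which state 1 of each looks like state 0 of the next. The utilities of any aggregator along the chain sum to at most 1.
3. **Approximation and Localization.** Pulling back by $\mathcal A$ turns response curves into exponentials. Steep exponentials of total temperature $\tau$ can approximate any smooth function supported on $[0,\tau]$, but are negligible beyond $\tau$. The same is true of sums with total weight $e^{\pi\tau\Lambda}$. Both limits therefore lead to (1).

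## 4 Discussion and Future Work

Diversity in rationality can replace individual noise, but it requires non-monotone aggregation and exponentially many votes. The levels that HXK report for a language model, 8.93 and 13.25, lie well above $\lambda^*(1/2)$. Within their model, no monotone rule on those two groups is therefore consistent.

We have not determined the exact value of $\tau^*$, and it may have no closed form. The Mellin transform of $G(0)-\mathcal AG$ is $2(1-2^{1-s})\zeta(s)$ times that of $G$, so each nontrivial zero of the Riemann zeta function constrains the functions available in (1). Our lower bound uses only the factor $1-2^{1-s}$. Sharp constants for other priors, and the case of more than two states, also remain open.

## A Proofs for Theoretical Results

By symmetry we assume $b\ge0$. Positive constants $c,C$ may change from line to line.

### A.1 Reduction to a Corridor

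A *score* is a function $\phi(v)=w_0+\sum_jw_j\tanh\lambda_jv$. Define
$$D_+(v)=(1+v)\phi(v)-(1+b)(v-b),\qquad D_-(v)=(1-b)(v-b)-(1-v)\phi(v).$$
The score is *in the corridor* if $D_\pm\ge0$ on $[-1,1]$. This forces $\phi(b)=0$ and $\phi'(b)=1$.

**Lemma A.1.** A wise profile has a score in the corridor. Conversely, if some score has $D_\pm>0$ on $(-1,1)\setminus\{b\}$, the profile is wise.

*Proof.* For the converse, let $\bar Y_j$ be the mean vote at level $j$. The statistic $w_0+\sum w_j\bar Y_j$ converges to $\mathbb ED_+(V)/(1+b)$ in state 1 and to $-\mathbb ED_-(V)/(1-b)$ in state 0. An informative $V$ has mass on both sides of $b$, and $D_+(-1),D_-(1)>0$. So the sign of the statistic is consistent.

Now let the profile be wise. The convex sets $\{m^+(\theta)\}$ and $\{m^-(\theta)\}$, taken over informative $\theta$, are disjoint, since equal means give identically distributed votes. A separating hyperplane gives a score with $(w_1,\dots,w_k)\ne0$ and
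$$\mathbb E[(1+V)\phi(V)]\ge0\ge\mathbb E[(1-V)\phi(V)]$$
for all informative $\theta$. Letting $V\to b$ shows that $\phi(b)=0$.

Fix $v\ne b$ and use the law with mean $b$ on $\{v,\ b-\epsilon\operatorname{sgn}(v-b)\}$. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives
$$(1+v)\phi(v)\ge(1+b)\phi'(b)(v-b),\qquad(1-v)\phi(v)\le(1-b)\phi'(b)(v-b).\tag{2}$$
These imply $\phi'(b)\ge0$, with equality only if $\phi\equiv0$. But $1$ and the functions $\tanh\lambda_jv$ are linearly independent, by analyticity and their distinct rates of convergence at infinity. Hence $\phi/\phi'(b)$ is in the corridor. ∎

### A.2 One Level

*Proof of Part 1.* The only candidate score is
$$\phi(v)=(\tanh\lambda v-\tanh\lambda b)\cosh^2(\lambda b)/\lambda.$$
It satisfies
$$D_+(1)=\int_{2b-1}^1\frac{\cosh\lambda x}{\cosh\lambda}\,dx-(1-b^2).$$
This decreases strictly in $\lambda$, from $(1-b)^2$ to $-(1-b^2)$. So $\lambda^*$ is well defined, and no $\lambda>\lambda^*$ is wise.

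Let $\lambda\le\lambda^*$. Since $-\phi(-1)\ge\phi(1)$, we have $D_-(-1)\ge D_+(1)\ge0$. Thus each of $D_\pm$ is positive at one endpoint and nonnegative at the other. Each has a double zero at $b$.

The function $D_\pm(v)\cosh\lambda v$ has the form $P(v)e^{\lambda v}+Q(v)e^{-\lambda v}$ with $P,Q$ affine. By Rolle's theorem it has at most three zeros, counted with multiplicity. A third zero in $(-1,1)$ would force opposite strict signs at the endpoints. Hence $D_\pm>0$ on $(-1,1)\setminus\{b\}$, and Lemma A.1 gives a consistent rule, which is monotone.

Finally, suppose every level of a profile exceeds $\lambda^*$. Let $\theta$ be the law with mean $b$ on $\{1,b-\epsilon\}$. For the candidate score of each level,
$$\mathbb ED_+(V)=\frac{\epsilon D_+(1)}{1-b}+O(\epsilon^2)<0$$
when $\epsilon$ is small. That is, $m_j^+(\theta)<\tanh\lambda_jb$ for all $j$. A nearly uninformative $\theta'$ then has $m^-_j(\theta')>m^+_j(\theta)$ for all $j$. A monotone aggregator guesses 1 at least as often in state 0 of $\theta'$ as in state 1 of $\theta$, so it cannot be consistent. ∎

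Below we use $L(x)=\coth x-1/x$. It is increasing on $(0,\infty)$ because $\sinh x>x$.

**The introductory example.** With $t=\tanh2.5v$, let
$$\phi(v)=\tfrac2{15}(5\tanh2.5v-\tanh5v)=\tfrac25t+\tfrac4{15}\,\frac{t^3}{1+t^2}.$$
By Lemma A.1 and oddness, it suffices to check $v/(1+v)<\phi(v)<v/(1-v)$ on $(0,1)$. The upper bound follows from $\phi\le v+\frac56v^2$. For $v\le\frac12$, the lower bound follows from $1/\phi-1/v\le2.5L(1.25)<1$. For larger $v$, use that $\phi$ is increasing, $\phi(\frac12)>0.433>\frac37$, and $\phi(\frac34)>0.502$.

### A.3 Regret Dichotomy

*Proof of Part 2.* Let $F(m)$ be the probability that $f$ guesses 1 when votes have mean $m$. Then $U(f,\theta)=F(m^+)-F(m^-)$. The optimal utility is the total variation distance between the two vote distributions.

**Below the threshold.** Here $m^+\ge0\ge m^-$ by A.2. The utilities on $\theta$ and its mirror sum to
$$[F(m^+)-F(-m^+)]+[F(-m^-)-F(m^-)].$$
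Majority voting with fair tie-breaking maximizes both brackets, and it has equal regret on the two structures. Every $f$ therefore has at least that regret on one of them. Taking the supremum over $\theta$ proves minimax optimality.

The optimal rule for $\theta$ is a threshold rule. If it lies pointwise below majority, it gains at most $F^{maj}(m^-)\le1/2$. The other case is symmetric.

**Above the threshold: lower bound on regret.** Let $\rho=\lambda/(\lambda-2\tanh\lambda)>1$. The mean-zero law on $\{-1,\epsilon\}$ has
$$m^+=\tanh\lambda\epsilon,\qquad m^-=\frac{(1-\epsilon)\tanh\lambda\epsilon-2\epsilon\tanh\lambda}{1+\epsilon}.$$
So $r=m^+/m^-\to\rho$ as $\epsilon\to0$. Fix a small $\epsilon$. Since $0<m^-<m^+$, majority voting has regret $1-e^{-\Omega(n)}$ on this structure.

Put $x_i=r^{-i}\tanh\lambda\epsilon$, and let $J$ be the last index with $x_J\ge\ln n/\sqrt n$. Mixing with an atom at $0$, and mirroring, realizes $(m^-,m^+)=(x_{i+1},x_i)$ and $(-x_i,-x_{i+1})$ for $0\le i<J$. A symmetric law on $\{-1,0,1\}$ realizes $(-x_J,x_J)$.

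The utilities of any $f$ on these structures sum to $F(x_0)-F(-x_0)\le1$. There are $2J+1\sim\ln n/\ln r$ structures, and by Hoeffding's inequality each has optimal utility $1-e^{-\Omega(\ln^2n)}$. Hence $R_n\ge1-(1+o(1))\ln r/\ln n$. Now let $\epsilon\to0$.

**Above the threshold: upper bound on regret.** We have
$$|\tanh\lambda v-\lambda v|=\lambda L(\lambda|v|)\,v\tanh\lambda v.$$
Since $\mathbb EV=0$, this gives $m^++m^-\le\lambda L(\lambda)(m^+-m^-)$, which rearranges to $m^-\le m^+/\rho$.

Let $Z=n^{-1/2}\sum Y_i$ and $\ell(z)=\operatorname{sgn}(z)\max(\ln|z|,0)$. Use the monotone, symmetric rule $f=\frac12+\ell(Z)/\ln n$. By mirroring, assume $m^+\ge|m^-|$, and put $z=\sqrt n\,m^+$.

Suppose $z\le(\ln\ln n)^{1/3}$. The Bhattacharyya coefficient between the two laws of one vote is at least $\sqrt{1-(m^+)^2}$. For large $n$, the optimal utility is therefore at most $1-\frac12e^{-2z^2}\le1-\ln\rho/\ln n$. Also $U(f,\theta)\ge0$.

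For larger $z$, observe that if $Z$ has mean $y\ge2$ and variance at most 1, then
$$|\mathbb E\ell(Z)-\ln y|\le\tfrac2y\,\mathbb E\big[|Z-y|+|Z-y|^2\big]\le\tfrac4y.$$
Thus $U(f,\theta)\ge F(m^+)-F(m^+/\rho)\ge(\ln\rho-o(1))/\ln n$, uniformly in $\theta$. This proves the formula for $R_n$, and it shows that majority voting is suboptimal for large $n$. ∎

### A.4 The Critical Constant

Say that $G$ has *width at most $\gamma$* if $\phi=\mathcal AG$ satisfies $|\phi-v|\le\gamma v\phi$ on $(0,1]$. Direct substitution shows:

> **(Dilation)** If $G$ has width at most $\gamma$ and $s\ge1$, then $sG(t/s)$ has width at most $\gamma/s$.

**Lemma A.2.** $9/25\le\tau^*\le5/12$.

*Proof.* **Upper bound.** Let $u=(1-12t/5)_+$ and $G=(7u^2-u^4)/12$. For $5/12\le v\le1$ we have $\mathcal AG(v)=1/2$, which satisfies (1).

For smaller $v$, put $x=5/(12v)$. The Euler polynomials $e_2=x^2-x$ and $e_4=x^4-2x^3+x$ satisfy $e_p(x)+e_p(x+1)=2x^p$. Telescoping gives
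$$\mathcal A[u^p](v)=x^{-p}\big[x^p-e_p(x)+(-1)^{\lfloor x\rfloor}e_p(x-\lfloor x\rfloor)\big].$$
On $[0,1]$ we have $|e_2|\le1/4$ and $|e_4|\le5/16$. Therefore
$$|\mathcal AG(v)-v-1.152v^3|\le0.84v^2+0.864v^4.$$
For $v\le5/12$ it follows that
$$\frac v{1+v}\le v-v^2+v^3\le\mathcal AG(v)\le v+v^2+v^3+v^4\le\frac v{1-v},$$
which is (1). To make $G$ smooth, average its dilates against a smooth density supported in $(1,1+\epsilon)$. This preserves (1), and $\epsilon$ is arbitrary.

**Lower bound.** Suppose $G$ vanishes on $[0.36,\infty)$ and $\phi=\mathcal AG$ satisfies (1). Then $G(0)=\phi(1)\ge1/2$. With $S(v)=v\sum_{m\ge1}G(mv)$, we have
$$v\,(G(0)-\phi(v))=2S(v)-2S(2v).$$
Sum this over $v=x,x/2,x/4,\dots$, and let $\Sigma(x)$ be the sum of $v\phi(v)$ over these points. For $x\ge0.18$ we obtain $2xG(0)-\Sigma(x)=2\int G$. Hence
$$\Sigma(0.25)-\Sigma(0.18)=0.14\,G(0)\ge0.07.$$
However, $\phi\le v/(1-v)$ gives
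$$\Sigma(0.25)\le\tfrac1{12}+\tfrac1{56}+\tfrac1{240}+\tfrac{32}{31}\cdot\tfrac43\cdot\tfrac1{1024}<0.107.$$
Applying $\phi\ge v/(1+v)$ to the first four terms gives $\Sigma(0.18)>0.037$. This is a contradiction. ∎

Let $\mathcal S$ be the space of smooth functions on $[0,\infty)$ that decay exponentially together with all their derivatives. Give it the norm
$$\|G\|=\int_0^\infty(1+t)^3|G^{(5)}(t)|\,dt.$$

**Lemma A.3 (Stability).** For $G\in\mathcal S$, the function $\phi=\mathcal AG$ satisfies $\phi(0^+)=0$, $\phi'(0^+)=-G'(0)/2$, and
$$|\phi'(0^+)|+\sup|\phi''|\le C\|G\|.$$
If $G$ has width at most $\gamma\le1$ and $d=\|\tilde G-G\|$ is small, then $(1+O(d))\tilde G$ has width at most $\gamma+O(d)$ for a suitable constant factor. All implied constants are absolute.

*Proof.* Integrating by parts twice gives
$$\mathcal AG(v)=\int_0^\infty\operatorname{dist}(t,2v\mathbb Z)\,G''(t)\,dt.$$
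The primitive of $\operatorname{dist}(t,2v\mathbb Z)-v/2$ that vanishes at $0$ is bounded by $v^2/8$. So
$$\big|\mathcal AG(v)+\tfrac v2G'(0)\big|\le\tfrac{v^2}8\int|G'''|.$$
Also $\phi''(v)=v^{-2}\mathcal A[t^2G''](v)$. Applying the last bound to $t^2G''$ gives $|\phi''|\le\frac18\int|(t^2G'')'''|$. Both this and $|G'(0)|$ are at most $C\|G\|$, by integration from infinity.

For the second claim, write $\tilde\phi=\mathcal A\tilde G=\phi+\eta_1v+r(v)$, where $|\eta_1|\le\eta$, $|r|\le\eta v^2$ and $\eta=Cd$. Since $\phi\ge v/2$ on $(0,1]$,
$$|\tilde\phi-(1+\eta_1)v|\le(\gamma+2\eta)v\phi\le\frac{\gamma+2\eta}{1-4\eta}\,v\tilde\phi.$$
Divide by $1+\eta_1$. ∎

### A.5 Total Temperature and Crowd Size

In this subsection $\Lambda\to\infty$ along an arbitrary sequence. A *$\Lambda$-sum* is a finite sum $\sum_jw_je^{-2\lambda_jt}$ with distinct $\lambda_j\ge\Lambda$. Its *weight* is $\sum|w_j|$.

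**Lemma A.4 (Approximation).** Let $G\in\mathcal S$ vanish on $[\tau,\infty)$. Let $\mathcal K_\Lambda$ be either

- (T) all $\Lambda$-sums on a given profile with $\lambda_1\ge\Lambda$ and $T\ge\tau$, or
- (W) all $\Lambda$-sums of weight at most $e^{\pi\tau\Lambda}$.

Then the distance from $G$ to $\mathcal K_\Lambda$ tends to zero.

*Proof.* Suppose the distance exceeds $\eta>0$ along a subsequence. Each $\mathcal K_\Lambda$ is convex and symmetric. By Hahn–Banach there are functions $h_\Lambda$ with $|h_\Lambda|\le(1+t)^3$ and
$$\int G^{(5)}h_\Lambda\ge\eta+\sup_{K\in\mathcal K_\Lambda}\Big|\int K^{(5)}h_\Lambda\Big|.$$
The functions $H_\Lambda(s)=\int_0^\infty h_\Lambda(t)e^{-(1+s)t}dt$ are analytic and uniformly bounded on $\Re s\ge0$.

In case (T), $H_\Lambda$ vanishes at each $a_j=2\lambda_j-1$. Dividing by the Blaschke product gives
$$|H_\Lambda(s)|\le C\prod_j\Big|\frac{s-a_j}{s+a_j}\Big|\le C\exp\Big(-\sum_j\frac{2a_j\Re s}{a_j^2+|s|^2}\Big).$$

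In case (W), $|H_\Lambda|\le Ce^{-\pi\tau\Lambda}$ on the ray $[2\Lambda,\infty)$. In the half-plane slit along this ray, the ray has harmonic measure $\frac2\pi\Re\arcsin\frac s{2\Lambda}$. The two-constants theorem gives
$$|H_\Lambda(s)|\le C\exp\Big(-2\tau\Lambda\,\Re\arcsin\frac s{2\Lambda}\Big).$$

In both cases $\limsup|H_\Lambda(s)|\le Ce^{-\tau\Re s}$ for each fixed $s$. Pass to a subsequence along which $h_\Lambda/(1+t)^3$ converges weak-\* to $h/(1+t)^3$. The transform of $h$ is then bounded by $Ce^{-\tau\Re s}$. By the Paley–Wiener theorem, $h=0$ almost everywhere on $[0,\tau]$. This contradicts $\int G^{(5)}h\ge\eta$. ∎

**Lemma A.5 (Localization).** Let $0<\tau<\tau'<1/2$. Let $G=G_\Lambda$ be $\Lambda$-sums with $\mathcal AG$ uniformly bounded on $(0,0.9]$. Suppose that either (T) their total temperatures are at most $\tau$, or (W) their weights are at most $e^{\pi\tau\Lambda}$. Then, for large $\Lambda$,
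$$|G^{(r)}(t)|\le Ce^{-c\Lambda t}\qquad(t\ge\tau',\ 0\le r\le5).$$

*Proof.* Put $\delta=(\tau'-\tau)/2$.

**Step 1 (Inverting $\mathcal A$).** Let $\sigma\in[\tau',0.9]$. We claim that
$$|G(t)|\le Ae^{-t}\text{ on }[\sigma,\infty)\quad\Longrightarrow\quad\sup_{t\ge\delta}|G(t)|\le C(1+A).\tag{3}$$
Evaluating $\mathcal AG$ at $\sigma$ gives $|G(0)|\le C(1+A)$. For $v\in[\delta,\sigma]$,
$$G(v)=\tfrac12\big(G(0)-\mathcal AG(v)\big)+\sum_{m\ge2}(-1)^mG(mv),$$
and at most $1/\delta$ terms have $mv<\sigma$. So $B(x)=\sup_{t\ge x}|G(t)|$ satisfies $B(x)\le C(1+A)+B(2x)/\delta$ for $x\ge\delta$. Since $B(\sigma)\le A$, a bounded number of iterations proves (3).

**Step 2 (Case T).** Put $a_j=2\lambda_j$. The Laplace transform of $G$ is $\hat G(s)=P(s)/\prod(s+a_j)$ with $\deg P<k$. Let $Q(s)=P(s)/\prod(s-a_j)$.

We have $|Q|=|\hat G|$ on the imaginary axis. By Plancherel, $Q(-s)$ is the Laplace transform of a function with the same $L^2$ norm as $G$. Cauchy–Schwarz then gives $|Q(-x+iy)|\le\|G\|_2/\sqrt{2x}$ for $x>0$.

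Consider the contour $s=-x+iy$ with $x=\epsilon(\Lambda+|y|)$. On it,
$$\Big|\frac{s-a_j}{s+a_j}\Big|=e^{\operatorname{artanh}q_j},\qquad q_j=\frac{2a_jx}{a_j^2+x^2+y^2}\le\min\Big(2\epsilon,\frac x{\lambda_j}\Big).$$
Hence $|\hat G|\le e^{\tau_1x}|Q|$, where $\tau_1=\tau\operatorname{artanh}(2\epsilon)/(2\epsilon)$. Fix $\epsilon$ small enough that $\tau_1<\tau+\delta$.

All poles of $\hat G$ lie to the left of the contour. Integrating $s^r\hat G(s)e^{st}$ along it gives, for $t\ge\tau+\delta$,
$$|G^{(r)}(t)|\le C\|G\|_2\int_{\epsilon\Lambda}^\infty x^{r-1/2}e^{-x(t-\tau_1)}dx\le Ce^{-c\Lambda t}\|G\|_2.$$

This bound holds for every sum on the same levels, so it applies to $G(\delta+\cdot)$. With $M=\|G\|_{L^2(\delta,\infty)}$, we get $|G^{(r)}(t)|\le CMe^{-c\Lambda t}$ for $t\ge\tau'$. Now (3), with $\sigma=\tau'$ and $A=o(1)M$, gives $M\le C+o(1)M$. So $M$ is bounded, and the claim follows.

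**Step 3 (Case W).** For $\Re z\ge0$ we have $|G(z)|\le e^{\Lambda(\pi\tau-2\Re z)}$. Since $\pi\tau/2<0.8$, Cauchy's estimates prove the claim for $t\ge0.9$. By (3), $|G|\le C$ on $[\delta,\infty)$.

On the right half-plane slit along $[0,\tau]$, define the harmonic function
$$p(z)=\Re\Big[\sqrt{z^2-\tau^2}-\tau\arccos(\tau/z)\Big].$$
It equals $0$ on the slit and $-\pi\tau/2$ on the imaginary axis, and $p(z)-\Re z$ is bounded. Thus $\ln|G(\delta+z)|+2\Lambda p(z)$ is subharmonic and bounded above. Its boundary values away from $0$ and $\infty$ are at most a constant independent of $\Lambda$. The extended maximum principle gives
$$|G(\delta+z)|\le Ce^{-2\Lambda p(z)}.$$
For $t>\tau$ we have $p'(t)=\sqrt{t^2-\tau^2}/t>0$. So $p\ge c$ on a complex neighborhood of $[\tau+\delta,1]$, and Cauchy's estimates finish the proof. ∎

**Lemma A.6 (Cost and Weight).** Let $b=0$. An odd score with $D_\pm\ge cv^2$ and weight $W$ yields a design for which $\max(1,3W^2/c^2)$ suffices. Conversely, if $N$ suffices for a design, its profile has a score in the corridor of weight at most $6\sqrt N$.

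*Proof.* For the first claim, drop zero weights and take $\nu_j=|w_j|/W$. The signed vote $\operatorname{sgn}(w_j)Y$ has mean at least $c\iota/W$ in state 1 and at most $-c\iota/W$ in state 0. Apply Chebyshev's inequality.

For the converse, fix an informative $\theta$. Put $\iota=\mathbb EV^2$, $n=\lceil N/\iota^2\rceil$, $m=m^+(\theta)$ and $|m|_\nu^2=\sum\nu_jm_j^2$. State 0 of the mirror has mean vector $-m$. The Bhattacharyya coefficient between the two laws of one labeled vote is at least $1-|m|_\nu^2$, while the total variation distance for $n$ votes is at least $1/3$. Hence $1/9\le2n|m|_\nu^2$, and so $|m|_\nu\ge\iota/(6\sqrt N)$.

The set of vectors $m^+(\theta)/\mathbb EV^2$ is convex. Separate it from the open $|\cdot|_\nu$-ball of radius $1/(6\sqrt N)$ by a unit vector $\xi$. The score $\phi=\sum\nu_j\xi_j\tanh\lambda_jv$ has weight at most 1, and
$$\mathbb E\Big[(1+V)\phi(V)-\frac{V^2}{6\sqrt N}\Big]\ge0\qquad\text{for all }\theta.$$
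The two-point argument used for (2) gives
$$(1+v)\phi(v)\ge\phi'(0)v+\frac{v^2}{6\sqrt N}.$$
At $v=-1$ this says $\phi'(0)\ge1/(6\sqrt N)$. By oddness, $\phi/\phi'(0)$ is the required score. ∎

*Proof of Parts 3 and 4.* The bounds on $\tau^*$ are Lemma A.2. First let $b=0$. Scores in the corridor are then odd, so on $v>0$ they are transforms of exponential sums. For an odd score,
$$D_\pm(v)=v\phi(v)\pm(\phi(v)-v),\qquad D_-(v)=D_+(-v).$$
Being in the corridor is therefore the same as having width at most 1.

**Sufficiency.** Fix $\tau>\tau^*$. By dilation, some smooth $G$ vanishing on $[\tau,\infty)$ has width less than 1. By Lemmas A.4 and A.3, for large $\Lambda$ some $(1+o(1))$-multiple of an element of $\mathcal K_\Lambda$ has width at most a fixed $\gamma<1$. Its score satisfies $D_\pm\ge(1-\gamma)v^2/2$.

In case (T), Lemma A.1 shows that the profile is wise. The sequence of profiles was arbitrary, so a uniform $\Lambda_0$ exists. In case (W), Lemma A.6 gives $N^*(\Lambda)\le Ce^{2\pi\tau\Lambda}$.

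**Necessity.** Fix $0<\tau<\tau'<\tau''<\tau^*$. Suppose that, for arbitrarily large $\Lambda$, either there is a wise profile with $\lambda_1\ge\Lambda$ and $T\le\tau$, or $N^*(\Lambda)<e^{2\pi\tau\Lambda}/36$. Lemma A.1 or Lemma A.6 gives $\Lambda$-sums $G_\Lambda$ of width at most 1 to which Lemma A.5 applies.

Let $\chi$ be a smooth cutoff equal to 1 on $[0,\tau']$ and to 0 on $[\tau'',\infty)$. Then $\|G_\Lambda-\chi G_\Lambda\|\to0$. By Lemma A.3, a multiple of $\chi G_\Lambda$ has width at most $1+o(1)$. Dilating by $1+o(1)$ produces a solution of (1) that vanishes beyond $\tau''+o(1)$. This contradicts the definition of $\tau^*$.

**Other priors.** For sufficiency, fix a smooth compactly supported $G$ with $G'(0)=-2$, and dilate it until $|(\mathcal AG)''|\le1/4$. Let $\tau_0$ bound its support. If $T\ge\tau_0$ and $\lambda_1$ is large, Lemmas A.4 and A.3 give an odd score $\psi$ with $|\psi''|\le0.3$ and $\psi'\ge0.6$ on $[-1,1]$. The score $\phi=(\psi-\psi(b))/\psi'(b)$ satisfies $|\phi(v)-(v-b)|\le(v-b)^2/4$. Hence $D_\pm\ge(v-b)^2/2$, and the profile is wise.

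For necessity, let $\tau<\tau'<1/3$, and suppose there are wise profiles with $T\le\tau$ and $\lambda_1\to\infty$. Their corridor scores $\phi=w_0+\mathcal AG$ are uniformly bounded on $[0,0.9]$, and so are $w_0=\phi(0)$ and $\mathcal AG$. Lemma A.5 gives $\phi(1)-\phi(\tau')\to0$. But the corridor requires
$$\phi(\tau')\le\frac{(1-b)(\tau'-b)}{1-\tau'}<\frac{1-b^2}2\le\phi(1),$$
with a gap independent of the profile. This contradiction completes the proof. ∎
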